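\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Lop}{\mathscr L}
\newcommand{\Cl}{\mathscr C_\alpha}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{\bf The limit laws of\\ componentwise Lipschitz observables\\
for an interval map\\ with an indifferent fixed point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Liverani--Saussol--Vaienti map with parameter $0<\alpha<1$ and its
absolutely continuous invariant measure, we determine all the limit laws of
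observables $K_n(x,Tx,\dots,T^{n-1}x)$ which are $1$-Lipschitz in each
variable, centred and normalised like the sum of the iterates. For
$\alpha>1/2$ they are exactly the limits of rescaled Lipschitz functions of
independent stable variables. For $\alpha\le1/2$ they are exactly the centred
images of the Gaussian law under contractions. The proof rests on an explicit
order-preserving coupling of backward orbits. This coupling also shows that
every componentwise Lipschitz observable is a martingale transform of a
weighted Birkhoff sum, which gives the optimal variance inequality for every
$n$. We apply these results to shadowing, the empirical measure and kernel
density estimation.

\bigskip
\noindent{\bf key-words}: componentwise Lipschitz observable, stable law,
monotone coupling, martingale transform, shadowing, isoperimetry.
\end{abstract}

\tableofcontents

\section{Introduction}

A concentration inequality controls a random variable $K(X_0,\dots,X_{n-1})$
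through the Lipschitz constants of $K$ alone. It therefore applies to
quantities defined by an infimum, a supremum or an algorithm. What it
provides is the size of the fluctuations. Their law is the subject of limit
theorems, and in dynamical systems these mostly concern Birkhoff sums and
continuous functionals of them. It is natural to ask for a limit theorem with
the generality of a concentration inequality: which laws can describe the
fluctuations of an arbitrary componentwise Lipschitz observable?

Concentration inequalities were proved for uniformly expanding interval maps
by Collet, Mart\'{\i}nez and Schmitt \cite{CMS}, and a variance inequality for
Young towers with exponential tails by Chazottes, Collet and Schmitt
\cite{CCS}. Maps behaving like $x+2^\alpha x^{1+\alpha}$ near a fixed point
were first treated by Chazottes, Collet, Redig and Verbitskiy \cite{CCRV}, who
obtained
\begin{equation}\label{devroye}
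\var K\le D\sum_j\lip_j(K)^2
\end{equation}
for $\alpha<4-\sqrt{15}$. They used the Kantorovich--Rubinstein theorem in
place of an explicit coupling of the backward process, whose construction they
left open. Chazottes and Gou\"ezel \cite{CG} then reached all $\alpha<1/2$, and
Gou\"ezel and Melbourne \cite{GM} found moment bounds of the optimal order for
all $\alpha<1$. These bounds show that Lipschitz observables are tight at the
scale of Birkhoff sums, but they do not identify the limits. For Birkhoff sums
themselves the limits are Gaussian or stable \cite{Gou,MZ}.

In this paper we answer the above question, for every $0<\alpha<1$, for the
standard member of this family of maps, whose second branch is linear
(Theorem~\ref{main}). The principal case is $\alpha>1/2$, where correlations
are not summable. We show that any Lipschitz observable is then, to leading
order, a Lipschitz function of the lengths of the long laminar phases, indexed
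by their starting times, and that these lengths may be replaced by independent
stable variables. We also find the exact tail of the resulting class of laws
and, up to a constant factor, its shape (Theorem~\ref{shape}). For
$\alpha\le1/2$ the class is generated by a single Gaussian variable. As a
consequence, for $\alpha\le1/2$, the sets of given measure that are
asymptotically the worst for shadowing are balls around the indifferent fixed
point.

The starting point is that the backward process preserves the order of the
interval. This provides the coupling asked for in \cite{CCRV}, and it yields an
exact comparison of any observable with a weighted Birkhoff sum
(Theorem~\ref{transform}). The linearity of the second branch is used here,
and we make no claim for the other maps considered in \cite{CCRV}.

Several of our tools have a history in probability theory. Monotone Markov
chains go back to Daley \cite{Dal}, and the variance bound in
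Theorem~\ref{transform} is of the same nature as Newman's inequality for
associated variables \cite{New}. For products of graphs, Alon, Boppana and
Spencer \cite{ABS} related asymptotic isoperimetry to the largest variance of a
Lipschitz function, and Nakajima \cite{Nak} showed that the limit laws are
contractions of a Gaussian law. Our Gaussian case is a dynamical counterpart of
the latter result. Isoperimetry for heavy-tailed product measures with the
Euclidean distance is studied in \cite{Bob,CGGR}, and we borrow from that
circle of ideas the use of a weighted Cheeger inequality.

Section~\ref{map} collects the known facts that we need. The results are stated
in Section~\ref{results} and applied in Section~\ref{applications}.
Sections~\ref{coupling} and~\ref{proofmain} contain the dynamical proofs, and
the appendix contains two proofs which involve only independent variables.

\section{The map and its properties}\label{map}

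\subsection{The map and the invariant measure}

Fix $0<\alpha<1$ and put $\beta=1/\alpha$. The letter $C$ denotes positive
constants depending only on $\alpha$. Let
\[
T(x)=x+2^\alpha x^{1+\alpha}\ \text{ on }[0,1/2],\qquad
T(x)=2x-1\ \text{ on }(1/2,1],
\]
with inverse branches $u_0$ and $u_1(x)=(1+x)/2$. There is a unique absolutely
continuous invariant probability measure $d\mu=h\,dx$. Its density is positive
and continuous on $(0,1]$, and $(T,\mu)$ is exact \cite{LSV,You}.

Let $x_0=1$, $x_{\ell+1}=u_0(x_\ell)$ and $I_\ell=(x_{\ell+1},x_\ell]$. One has
$x_\ell\sim\frac12(\alpha\ell)^{-\beta}$, see \cite{Gou}. By invariance of $\mu$,
\begin{equation}\label{mul}
\mu_\ell:=\mu(I_\ell)=\mu\big((1/2,u_1x_\ell]\big)\sim\omega\,\ell^{-\beta},
\qquad \omega=\frac{h(1/2)}{4\alpha^\beta}.
\end{equation}
Set $q_\ell=\mu(u_1I_\ell)=\mu_\ell-\mu_{\ell+1}$. When $\beta<2$, summation by
parts gives
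\begin{equation}\label{sums}
\sum_{\ell\ge N}\ell q_\ell\le CN^{1-\beta},\qquad
\sum_{\ell<N}(\ell+1)^2q_\ell\le CN^{2-\beta}.
\end{equation}

We regard $X_j=T^j$ as random variables on $([0,1],\mu)$. The $\sigma$-fields
$\F_i=\sigma(X_i)$ decrease, and their intersection is trivial by exactness.
For an integrable variable $f$ we write $\bar f=f-\E f$.

\subsection{Limit theorem for the sum of the iterates}

Let $S_n=X_0+\dots+X_{n-1}$ and $c=\int x\,d\mu$. By \cite[Section~1.3]{Gou},
applied to the observable $x-c$, the sequence $\bar S_n/B_n$ converges in law to
a variable $Z$, where, for $n\ge2$ and a constant $\sigma=\sigma(\alpha)>0$,
\[
B_n=\sigma\sqrt n\ \ (\alpha<\tfrac12),\qquad
B_n=\sigma\sqrt{n\log n}\ \ (\alpha=\tfrac12),\qquad
B_n=n^\alpha\ \ (\alpha>\tfrac12).
\]
For $\alpha<1/2$ one has $\sigma^2=\sum_{j\in\mathbb Z}\cov(X_0,X_{|j|})$. For
$\alpha\le1/2$ the variable $Z$ is standard normal, and we denote its
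distribution function by $\Phi$. For $\alpha>1/2$ it is the centred stable
variable of index $\beta$ with
\begin{equation}\label{tail}
\Prob(Z<-t)\sim\omega c^\beta t^{-\beta},\qquad
\Prob(Z>t)=o(t^{-\beta})\qquad(t\to\infty).
\end{equation}
We fix $r_0$ with $1<r_0<\min(2,\beta)$. By \cite[Theorem~1.4]{GM},
\begin{equation}\label{momS}
\|\bar S_n\|_{r_0}\le CB_n.
\end{equation}

\section{Limit laws}\label{results}

For $K:[0,1]^n\to\R$ and $0\le j<n$, let $\lip_j(K)$ be the Lipschitz constant of
$K$ in the variable of index $j$, uniformly in the others. We identify $K$ with
the random variable $K(X_0,\dots,X_{n-1})$. Let $\K_n$ be the set of $K$ with
$\lip_j(K)\le1$ for all $j$. More generally, Lipschitz constants of functions on
$\R^k$ refer to the norm $|z|_1=\sum|z_j|$.

We begin with a statement which holds for each $n$. Put
$V_i(f)=\E(f|\F_i)-\E(f|\F_{i+1})$.

\begin{theorem}\label{transform}
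Let $0<\alpha<1$, let $K:[0,1]^n\to\R$ satisfy $\lip_j(K)\le L_j$, and let
$S=\sum_jL_jX_j$. There are $\F_{i+1}$-measurable variables $\theta_i\in[-1,1]$
such that
\[
\bar K=\sum_{i\ge0}\theta_iV_i(S).
\]
Consequently $\|\bar K\|_r\le\max\big(r-1,\frac1{r-1}\big)\|\bar S\|_r$ for
$1<r<\infty$, and in particular
\[
\var K\le\var S .
\]
For $\alpha<1/2$, the smallest constant $D$ for which \eqref{devroye} holds for
all $n$ and $K$ is $\sigma^2$.
\end{theorem}

We now define a set $\Cl$ of probability laws on $\R$.
\begin{itemize}
\item For $\alpha>1/2$, let $Z_1,Z_2,\dots$ be independent copies of $Z$. Then
$\Cl$ is the weak closure of the set of laws of
\begin{equation}\label{model}
k^{-\alpha}\big(F(Z_1,\dots,Z_k)-\E F(Z_1,\dots,Z_k)\big),
\end{equation}
where $k\ge1$ and $F:\R^k\to\R$ is $1$-Lipschitz.
\item For $\alpha\le1/2$, $\Cl$ is the set of laws of $\varphi(Z)$, where
$\varphi:\R\to\R$ is nondecreasing and $1$-Lipschitz, and $\E\varphi(Z)=0$.
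\end{itemize}
The following is our main result.

\begin{theorem}\label{main}
Let $T$ be the map of Section~\ref{map}, with $0<\alpha<1$. For any choice of
$K_n\in\K_n$, the sequence $\bar K_n/B_n$ is tight and all its limit laws belong
to $\Cl$. Conversely, for every law in $\Cl$ there are $K_n\in\K_n$ such that
$\bar K_n/B_n$ converges to it.
\end{theorem}

The next theorem makes the class explicit, up to a constant factor, in the
stable case. We write $Y\in\Cl$ when the law of $Y$ is in $\Cl$. Let
$Z^*=2^{-\alpha}(Z_1-Z_2)$, a symmetric stable variable.

\begin{theorem}\label{shape}
Let $1/2<\alpha<1$.
\begin{enumerate}
\item[(i)] As $t\to\infty$, $\ \sup_{Y\in\Cl}\Prob(|Y|>t)\sim\omega c^\beta t^{-\beta}$.
\item[(ii)] Every centred $1$-Lipschitz image of $Z^*$ is in $\Cl$. There is
$M=M(\alpha)$ such that every law in $\Cl$ is the image of the law of $Z^*$ by a
nondecreasing $M$-Lipschitz map.
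\item[(iii)] No law in $\Cl$ has all the others as images by nondecreasing
$1$-Lipschitz maps.
\end{enumerate}
\end{theorem}

\begin{remark}
By (iii), the description valid for $\alpha\le1/2$ has no exact analogue for
$\alpha>1/2$. Note also that $B_n$ is the largest scale of fluctuation in $\K_n$.
An observable with smaller fluctuations has the limit $\delta_0$, and
Theorem~\ref{main} does not describe it at its own scale.
\end{remark}

\section{Some applications}\label{applications}

For $\alpha>1/2$, let $\Psi$ be the distribution function of $Z^*$ and let $M$ be
as in Theorem~\ref{shape}. For $\alpha\le1/2$ we set $Z^*=Z$, $\Psi=\Phi$ and
$M=1$.

\subsection{Shadowing}

Let $d_n(x,y)=\sum_{j<n}|T^jx-T^jy|$. The quantity $d_n(x,A)/n$, considered in
\cite{CCRV}, is the average error made when the orbit of $x$ is followed by the
best orbit starting in $A$. For $0<\pi<1$ and $t>0$ let
\[
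\mathcal S_n(\pi,t)=\inf_{\mu(A)\ge\pi}\mu\big(\{x:d_n(x,A)\le tB_n\}\big).
\]
Moment inequalities bound this quantity from below when $t$ is large. The
following result holds for every $t$.

\begin{theorem}\label{shadow}
For $0<\alpha<1$, all the limit points of $\mathcal S_n(\pi,t)$ lie between
\[
\Psi\big(\Psi^{-1}(\pi)+t/M\big)\quad\text{and}\quad\Psi\big(\Psi^{-1}(\pi)+t\big).
\]
In particular, for $\alpha\le1/2$, $\mathcal S_n(\pi,t)\to\Phi(\Phi^{-1}(\pi)+t)$.
In that case the limit is attained by the $d_n$-balls of measure $\pi$ centred at
the fixed point $0$.
\end{theorem}

\begin{proof}
Let $\mu(A_n)\ge\pi$ and $K_n(z)=\inf_{y\in A_n}\sum_j|z_j-T^jy|$. Then
$K_n\in\K_n$, and the random variable $K_n=d_n(\cdot,A_n)$ vanishes on $A_n$.
Since $\bar K_n/B_n$ is tight, it follows that $\E K_n/B_n$ is bounded. By
Theorems~\ref{main} and~\ref{shape}, every subsequence has a further subsequence
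along which $K_n/B_n\to\varphi(Z^*)$ in law, with $\varphi$ nondecreasing and
$M$-Lipschitz. We have $\Prob(\varphi(Z^*)\le0)\ge\pi$, hence
$\varphi(\Psi^{-1}(\pi))\le0$, and therefore
$\Prob(\varphi(Z^*)<t)\ge\Psi(\Psi^{-1}(\pi)+t/M)$. This gives the lower bound.

For the upper bound, choose $K_n\in\K_n$ with $\bar K_n/B_n\to Z^*$. Let $b_n$ be a
$\pi$-quantile of $K_n$ and $A_n=\{K_n\le b_n\}$. If $d_n(x,A_n)\le tB_n$ then
$K_n\le b_n+tB_n$, and the probability of this event tends to
$\Psi(\Psi^{-1}(\pi)+t)$. For $\alpha\le1/2$ one can take $K_n=S_n=d_n(\cdot,0)$.
\end{proof}

\subsection{Empirical measure and kernel density estimation}

Let $\kappa_n$ be the Kantorovich distance between
$\frac1n\sum_{j<n}\delta_{X_j}$ and $\mu$. Let
$h_n(s)=(na_n)^{-1}\sum_{j<n}\psi((s-X_j)/a_n)$, where $a_n>0$ and $\psi$ is a
probability density of finite total variation $v$. Both $K_n=n\kappa_n$ and
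$K_n=na_nv^{-1}\|h_n-h\|_{L^1}$ belong to $\K_n$. Theorem~\ref{transform}, and
Theorem~\ref{shadow} with $\pi=1/2$, give for both
\[
\var K_n\le\var S_n,\qquad
\limsup_{n\to\infty}\mu\big(K_n>\med K_n+tB_n\big)\le1-\Psi(t/M),
\]
where $\med$ denotes a median and $t>0$.

\section{Proof of Theorem \ref{transform}}\label{coupling}

\subsection{The monotone coupling}

Given $X_{i+1}=z$, the point $X_i$ equals $u_1z$ with probability
\[
p(z)=\frac{h(u_1z)}{2h(z)},
\]
and $u_0z$ otherwise. Note that $p(1)=1/2$. The transition operator
$\Lop f=p\,f\circ u_1+(1-p)f\circ u_0$ is the transfer operator of $(T,\mu)$.

\begin{lemma}
The density $h$ is nonincreasing and log-convex, and $p$ is nondecreasing on
$(0,1]$.
\end{lemma}

\begin{proof}
Call a function admissible if it is positive, nonincreasing and log-convex. This
property is preserved by sums, by products, and by composition on the right with
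an increasing concave map. On $[0,1/2]$ the derivative $T'$ is increasing and
concave. Hence $u_0$ is concave and $1/T'$ is admissible there. The operator
\[
Pf=(f/T')\circ u_0+\tfrac12f\circ u_1
\]
therefore preserves admissibility. By exactness $P^n1\to h$ in $L^1$, and almost
everywhere along a subsequence. Being continuous and positive, $h$ is admissible.

Let $x<y$. The interval $[u_1x,u_1y]$ is shorter than $[x,y]$, and $u_1x\ge x$,
$u_1y\ge y$. As $\log h$ is convex and nonincreasing,
\[
\log h(u_1x)-\log h(u_1y)\le\log h(x)-\log h(y).
\]
This says that $p(x)\le p(y)$.
\end{proof}

Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. For $z\in(0,1]$ define
\[
Y_0^z=z,\qquad
Y_{j+1}^z=\begin{cases}u_1(Y_j^z)&\text{if }U_j\le p(Y_j^z),\\
u_0(Y_j^z)&\text{otherwise.}\end{cases}
\]
Given $X_i=z$, the vector $(X_0,\dots,X_i)$ has the law of $(Y_i^z,\dots,Y_0^z)$.
Since $p,u_0,u_1$ are nondecreasing and $u_0\le1/2\le u_1$,
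\begin{equation}\label{mono}
z\le z'\ \Longrightarrow\ Y_j^z\le Y_j^{z'}\quad\text{for all }j.
\end{equation}

\subsection{Telescoping}

View $K$ as a function of infinitely many variables, with $L_j=0$ for $j\ge n$.
Then $\E(K|\F_i)=K^{(i)}(X_i)$, where
\[
K^{(i)}(z)=\E K(Y_i^z,\dots,Y_1^z,z,Tz,T^2z,\dots).
\]
Since $X_i$ takes only two values given $X_{i+1}$,
\begin{equation}\label{increment}
V_i(K)=\big(\one_{X_i>1/2}-p(X_{i+1})\big)\Delta_i^K(X_{i+1}),
\quad\Delta_i^K=K^{(i)}\circ u_1-K^{(i)}\circ u_0.
\end{equation}
The points $u_0z$ and $u_1z$ have the same future. Hence, by \eqref{mono},
\begin{equation}\label{domination}
|\Delta_i^K(z)|\le\sum_{j\le i}L_j\,\E\big(Y_{i-j}^{u_1z}-Y_{i-j}^{u_0z}\big)
=\Delta_i^S(z).
\end{equation}
Thus $V_i(K)=\theta_iV_i(S)$ with $\theta_i=(\Delta_i^K/\Delta_i^S)(X_{i+1})$,
where $0/0=0$. By exactness, $\bar K=\sum_iV_i(K)$.

Burkholder's theorem \cite{Bur} states that multiplying martingale differences by
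predictable factors in $[-1,1]$ multiplies the $L^r$ norm of their sum by at most
$c_r=\max(r-1,\frac1{r-1})$. We apply it to finite strings of the $V_i(f)$, read
backwards. As $\E(f|\F_i)\to\E f$ in $L^r$ for $f\in L^r$, the series
$\Theta f=\sum_i\theta_iV_i(f)$ converges in $L^r$, and
\begin{equation}\label{theta}
\E\,\Theta f=0,\qquad\|\Theta f\|_r\le c_r\|\bar f\|_r,\qquad\Theta\bar S=\bar K.
\end{equation}

Finally, $\cov(X_0,X_j)$ is the covariance under $\mu$ of the nondecreasing
functions $z$ and $\E Y_j^z$, so it is nonnegative. For $\alpha<1/2$, the
inequality $2L_iL_j\le L_i^2+L_j^2$ then gives $\var S\le\sigma^2\sum L_j^2$. The
constant cannot be lowered, because $\var S_n/n\to\sigma^2$. \qed

\section{Proof of Theorem \ref{main}}\label{proofmain}

By Theorem~\ref{transform} and \eqref{momS},
\begin{equation}\label{momK}
\sup_{K\in\K_n}\|\bar K\|_{r_0}\le CB_n .
\end{equation}
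This proves tightness, and shows that all limit laws are centred.

For integrable random vectors $\xi,\xi'$, let $W(\xi,\xi')$ be the infimum of
$\E|\xi-\xi'|_1$ over all couplings of their laws. By the Kantorovich--Rubinstein
theorem, it is also the supremum of $\E f(\xi)-\E f(\xi')$ over $1$-Lipschitz
$f$. We shall also use the Efron--Stein inequality: the variance of a function of
independent variables is at most the sum of its mean variances with respect to
each variable separately.

\subsection{Cutting the orbit into independent blocks}

The cost of coupling the backward orbit of $z$ with that of $1$ during $N$ steps is
\[
\Gamma_N(z)=\sum_{j<N}\E(Y_j^1-Y_j^z).
\]
It is nonincreasing in $z$ and nondecreasing in $N$. An estimate close to the next
one is obtained by renewal theory in \cite[Lemma~3.1]{GM}; monotonicity gives a
direct proof.

\begin{lemma}\label{cost}
On $I_\ell$ one has $\Gamma_N\le C\min(\ell+1,N)$. Moreover
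$w_N:=\int\Gamma_N\,d\mu=o(B_N)$.
\end{lemma}

\begin{proof}
Clearly $\Gamma_N\le N$. The function $g=\sum_{j<N}\Lop^j\mathrm{id}$ is
nondecreasing, $\Gamma_N=g(1)-g$, and
$|g-\Lop g|=|\mathrm{id}-\Lop^N\mathrm{id}|\le1$. At the point $1$ this gives
$g(1)-g(1/2)\le2$. For $\ell\ge1$, integration over $(0,x_\ell]$ gives
\[
\int_{(1/2,u_1x_\ell]}g\,d\mu-\int_{I_\ell}g\,d\mu
=\int_{(0,x_\ell]}(\Lop g-g)\,d\mu\le\sum_{j\ge\ell}\mu_j\le C\ell\mu_\ell .
\]
By \eqref{mul}, both intervals on the left have measure $\mu_\ell$. Hence
$g(1/2)-g(x_\ell)\le C\ell$, which proves the first claim. It follows that $w_N$ is
$O(1)$, $O(\log N)$ or $O(N^{2-\beta})$ according as $\beta>2$, $\beta=2$ or
$\beta<2$. To conclude, note that $2-\beta<\alpha$.
\end{proof}

\begin{lemma}\label{blocks}
Fix $k\ge1$ and let $m=\lfloor n/k\rfloor$. Let $X^{[k]}$ consist of $k$
independent copies of $(X_0,\dots,X_{m-1})$ followed by $n-km$ zeros. Then
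$W\big((X_0,\dots,X_{n-1}),X^{[k]}\big)=o(B_n)$.
\end{lemma}

\begin{proof}
Given $X_m=z$, realise the first block as $(Y_m^z,\dots,Y_1^z)$. In this block,
replace $z$ by an independent point of law $\mu$. The block keeps its law and
becomes independent of the remaining coordinates, at a cost of at most
$2w_{m+1}$. Repeat this for the following blocks, and set the last $n-km$
coordinates to zero. The total cost is at most $k(2w_{m+1}+1)$.
\end{proof}

We can now prove the converse part of the theorem. For $\alpha\le1/2$ take
$K_n=B_n\varphi(\bar S_n/B_n)$. For $\alpha>1/2$ and $F$ as in \eqref{model}, let
$\Sigma_1,\dots,\Sigma_k$ be the sums of the $X_j$ over the $k$ blocks, and take
\[
K_n=B_mF(\bar\Sigma_1/B_m,\dots,\bar\Sigma_k/B_m)\in\K_n.
\]
By Lemma~\ref{blocks}, the arguments of $F$ converge jointly in law to
$Z_1,\dots,Z_k$, and $B_m/B_n\to k^{-\alpha}$. In both cases the expectations
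converge by \eqref{momS}. The laws in the closure are reached by a diagonal
argument.

It remains to show that every limit law is in $\Cl$.

\subsection{The stable case: long laminar phases}

Here and in the next subsection $\alpha>1/2$. We fix $0<\delta<1$ and an integer
$k$, and set
\[
B=B_n=n^\alpha,\qquad m=\lfloor n/k\rfloor,\qquad\ell_0=\lceil\delta B\rceil.
\]
We shall let $n\to\infty$, then $k\to\infty$, then $\delta\to0$. Constants
$C_\delta$ depend only on $\alpha$ and $\delta$. All estimates hold for $n$ large in
terms of $\delta$ and $k$, and $o(\cdot)$ refers to $n\to\infty$, uniformly in the
Lipschitz functions involved. By \eqref{mul} and \eqref{sums},
\begin{equation}\label{rare}
m\sum_{\ell\ge\ell_0}q_\ell\le\frac{C_\delta}k,\qquad
m\sum_{\ell\ge\ell_0}\ell q_\ell\le\frac{C_\delta B}k,\qquad
B_m\le k^{-\alpha}B.
\end{equation}

Let $X=(X_0,\dots,X_{m-1})$ be one block. Define the events
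\[
\Omega_t=\{X_j>x_{\ell_0}\text{ for all }j<t\},\qquad\Omega=\Omega_m,\qquad
E_{t,\ell}=\{X_{t-1}\in u_1I_\ell\}.
\]
On $E_{t,\ell}$ a laminar phase of length $\ell$ starts at time $t$, that is,
$X_{t+j}\in I_{\ell-j}$ for $0\le j\le\ell$. An orbit can enter $(0,x_{\ell_0}]$ only
from $I_0$. Hence
\begin{equation}\label{partition}
\Omega^c=\{X_0\le x_{\ell_0}\}\ \sqcup
\bigsqcup_{1\le t<m,\ \ell\ge\ell_0}(\Omega_t\cap E_{t,\ell}).
\end{equation}
Since $\mu(E_{t,\ell})=q_\ell$, we get $\mu(\Omega^c)\le C_\delta/k$. We take $k$ so
large that $\mu(\Omega)\ge1/2$. Let $X^\circ$ have the law of $X$ conditioned on
$\Omega$. Such a block produces only small fluctuations.

\begin{lemma}\label{bulk}
For $f\in\K_m$ one has $\var f(X^\circ)\le C\delta^{2-\beta}B^2/k$.
\end{lemma}

\begin{proof}
With the notation of Section~\ref{coupling}, put $b=f^{(m-1)}(1)$. On $\Omega$,
\[
f-b=\sum_{i=0}^{m-2}V_i(f)\one_{X_{i+1}>x_{\ell_0}}
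+\big(f^{(m-1)}(X_{m-1})-b\big)\one_{X_{m-1}>x_{\ell_0}}.
\]
The terms of the sum are orthogonal in $L^2(\mu)$, because the indicator
multiplying $V_i(f)$ is $\F_{i+1}$-measurable. For $z\in I_\ell$, \eqref{domination}
and Lemma~\ref{cost} give $|\Delta_i^f(z)|\le\Gamma_m(u_0z)\le C(\ell+1)$. As
$\int_{I_\ell}p\,d\mu=q_\ell$, formula \eqref{increment} yields
\[
\E\big(V_i(f)^2;X_{i+1}\in I_\ell\big)\le C(\ell+1)^2q_\ell.
\]
Also $|f^{(m-1)}-b|\le\Gamma_m\le C(\ell+1)$ on $I_\ell$. By \eqref{mul} and
\eqref{sums},
\[
\E\big((f-b)^2;\Omega\big)\le Cm\ell_0^{2-\beta}+C\ell_0^{3-\beta}.
\]
The lemma follows, since $\ell_0\le m$ for large $n$ and $nB^{2-\beta}=B^2$.
\end{proof}

We shall rebuild $X$ from $X^\circ$ by writing zeros over random intervals. For
$x\in[0,1]^m$ and $\lambda\in[0,\infty)^m$, define $x\ominus\lambda\in[0,1]^m$ by
\[
(x\ominus\lambda)_j=x_j\cdot
\mathrm{Leb}\Big([j,j+1)\setminus\bigcup_{0\le t<m}[t,t+\lambda_t)\Big).
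\]
If $(e_t)$ is the standard basis and $\ell$ is an integer, $x\ominus\ell e_t$ is $x$
with the coordinates of index in $[t,t+\ell)$ set to zero. The map
$x\mapsto x\ominus\lambda$ is $1$-Lipschitz. Since $\E X_j^\circ\le c/\mu(\Omega)$,
\begin{equation}\label{liplambda}
\E|X^\circ\ominus\lambda-X^\circ\ominus\lambda'|_1
\le\min\Big(1,\frac c{\mu(\Omega)}\Big)|\lambda-\lambda'|_1.
\end{equation}

\begin{lemma}\label{onephase}
Let $1\le t<m$ and $\ell\ge1$, and let $X^{t,\ell}$ have the law of $X$ conditioned
on $E_{t,\ell}$. Then $W(X^{t,\ell},X\ominus\ell e_t)\le CB_m$.
\end{lemma}

\begin{proof}
Split the indices into $[0,t)$, $[t,t+\ell)$ and $[t+\ell,m)$, discarding those
which exceed $m-1$. The event $E_{t,\ell}$ belongs to $\F_{t-1}$. So for both vectors,
given $X_{t-1}=z$, the first part has the law of $(Y_{t-1}^z,\dots,Y_0^z)$. Replace
it by $(Y_{t-1}^1,\dots,Y_0^1)$, which is independent of the other parts. By
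Lemma~\ref{cost} this costs at most $C$ for $X^{t,\ell}$, where $z\in I_0$, and at
most $w_m\le CB_m$ for $X\ominus\ell e_t$.

The second part of $X\ominus\ell e_t$ is zero. That of $X^{t,\ell}$ has norm at most
$\sum_jx_j\le C$.

The third part is determined by $X_{t+\ell}$. Given $E_{t,\ell}$, this point has
Lebesgue density
\[
\frac1{2q_\ell}\,h(u_1u_0^\ell y)\,(u_0^\ell)'(y),\qquad y\in I_0.
\]
Here $h(u_1u_0^\ell y)\le h(1/2)$ and $2q_\ell\ge h(1)|I_\ell|$. By concavity,
$(u_0^\ell)'(y)\le|I_{\ell+1}|/|I_1|\le|I_\ell|/|I_1|$. The conditional law of
$X_{t+\ell}$ is therefore at most $C\mu$. For a $1$-Lipschitz function $f$ of the
third part, \eqref{momK} now gives $|\E(\bar f\,|E_{t,\ell})|\le C\E|\bar f|\le CB_m$.
By duality, the third parts can be coupled at cost $CB_m$.
\end{proof}

Let $\Lambda_0,\Lambda_1,\dots$ be independent variables, independent of $X^\circ$,
which take each value $\ell\ge\ell_0$ with probability $q_\ell$ and are zero
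otherwise.

\begin{lemma}\label{rebuild}
For $\Lambda=(\Lambda_t)_{t<m}$ one has
$W(X,X^\circ\ominus\Lambda)\le C_\delta k^{-1-\alpha}B+o(B)$.
\end{lemma}

\begin{proof}
For any $g\in\K_m$ we have $|\E g(X^\circ)-\E g(X)|\le2\E|\bar g|$, so by \eqref{momK}
\begin{equation}\label{recentre}
\|g(X)-\E g(X^\circ)\|_{r_0}\le CB_m.
\end{equation}
Let $f\in\K_m$ with $\E f(X^\circ)=0$, and put $J(\lambda)=\E f(X^\circ\ominus\lambda)$.
By \eqref{liplambda}, $|J(\lambda)|\le|\lambda|_1$. We must compare
$\E f(X)=\E(f;\Omega^c)$ with $\E J(\Lambda)$.

Apply Lemma~\ref{onephase} to the $1$-Lipschitz function $|f-J(\ell e_t)|$, and then
\eqref{recentre} to $g=f(\cdot\ominus\ell e_t)$. This gives
\[
\E\big(|f-J(\ell e_t)|;E_{t,\ell}\big)\le Cq_\ell B_m.
\]
By \eqref{mono}, the conditional probability of $\Omega_t^c$ given $X_{t-1}=z$ is
nonincreasing in $z$. For $z\in I_0$ it is therefore at most
$\mu(\Omega^c)/\mu((0,1/2])\le C_\delta/k$. Hence
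$\mu(\Omega_t^c\cap E_{t,\ell})\le C_\delta q_\ell/k$, and
\[
\big|\E(f;\Omega_t\cap E_{t,\ell})-q_\ell J(\ell e_t)\big|
\le q_\ell\big(CB_m+C_\delta\ell/k\big).
\]
Next, $\E(|f|;X_0\le x_{\ell_0})=o(B)$ by \eqref{recentre} and H\"older's inequality,
while $\E|J(\Lambda_0e_0)|\le\E\Lambda_0=o(1)$. Summing over the partition
\eqref{partition} and using \eqref{rare}, we obtain
\[
\Big|\E f(X)-\sum_{t<m}\E J(\Lambda_te_t)\Big|\le C_\delta k^{-1-\alpha}B+o(B).
\]
Finally, $J(\Lambda)=\sum_tJ(\Lambda_te_t)$ unless at least two of the $\Lambda_t$ are
nonzero. Therefore
\[
\E\Big|J(\Lambda)-\sum_{t<m}J(\Lambda_te_t)\Big|
\le2\sum_{s\ne t}\E(\Lambda_t)\,\Prob(\Lambda_s\ne0)\le C_\delta k^{-2}B.
\]
The lemma follows by duality.
\end{proof}

We now put the blocks together. Let $N=km$, let $\mathbf X^\circ$ consist of $k$
independent copies of $X^\circ$, and let $\ominus$ act block by block. From now on
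$\Lambda=(\Lambda_t)_{t<N}$. Given $K\in\K_n$, set its last $n-N$ arguments to zero
and define
\[
J(\lambda)=\E K(\mathbf X^\circ\ominus\lambda),\qquad\lambda\in[0,\infty)^N.
\]
This function has the Lipschitz constant in \eqref{liplambda}. For each $\lambda$,
Lemma~\ref{bulk} and the Efron--Stein inequality give
$\var K(\mathbf X^\circ\ominus\lambda)\le C\delta^{2-\beta}B^2$. We combine this with
Lemma~\ref{blocks}, and with Lemma~\ref{rebuild} in each of the $k$ blocks, to get
\begin{equation}\label{reduction}
W(K,J(\Lambda))\le\big(C\delta^{1-\beta/2}+C_\delta k^{-\alpha}+o(1)\big)B.
\end{equation}

\subsection{The stable case: passage to stable variables}

The variable $\Lambda_t$ resembles $-Z/c$ with the values below $\delta B$ replaced
by zero. That truncation is not Lipschitz, so we use a translation instead, and
restore the missing mass by an independent noise.

Let $\rho=\sqrt\delta$ and $\Lambda_t'=(-Z_{t+1}/c-\rho B)_+$ for $t<N$. Let
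$\Lambda_t''\ge0$ be independent of each other and of the $Z_j$, with
\[
\Prob(\Lambda_t''>sB)=\frac\omega n
\Big((s\vee\delta)^{-\beta}-\big((s\vee\delta)+\rho\big)^{-\beta}\Big),\qquad s\ge0.
\]
By \eqref{mul} and \eqref{tail}, for each $s>0$,
\[
n\Prob(\Lambda_t>sB)\to\omega(s\vee\delta)^{-\beta},\qquad
n\Prob(\Lambda_t'>sB)\to\omega(s+\rho)^{-\beta}.
\]
The probability that both $\Lambda_t'$ and $\Lambda_t''$ are nonzero is at most
$C_\delta n^{-2}$. Hence
\[
n\big(\Prob(\Lambda_t'+\Lambda_t''>sB)-\Prob(\Lambda_t>sB)\big)\to
\omega\Big((s+\rho)^{-\beta}-\big((s\vee\delta)+\rho\big)^{-\beta}\Big).
\]
The left side is dominated by $C_\delta(1+s)^{-\beta}$. The right side vanishes for
$s\ge\delta$, and lies between $0$ and $C\delta\rho^{-\beta-1}$. On the real line, $W$
is the $L^1$ distance between distribution functions. Coupling the coordinates
separately, we find
\begin{equation}\label{lengths}
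W(\Lambda,\Lambda'+\Lambda'')\le\big(C\delta^2\rho^{-\beta-1}+o(1)\big)B
=\big(C\delta^{(3-\beta)/2}+o(1)\big)B.
\end{equation}
Moreover, since $1<\beta<2$,
\[
n\E(\Lambda_t'')^2\le2\omega B^2\int_0^\infty s\big(s^{-\beta}-(s+\rho)^{-\beta}\big)ds
=C\rho^{2-\beta}B^2.
\]
Let $F=F(Z_1,\dots,Z_N)$ be the average of $J(\Lambda'+\Lambda'')$ over $\Lambda''$.
The Efron--Stein inequality in the variables $\Lambda_t''$ gives
$\E(J(\Lambda'+\Lambda'')-F)^2\le C\rho^{2-\beta}B^2$. Centring at most doubles $W$.
Together with \eqref{reduction} and \eqref{lengths}, this yields
\[
W(\bar K/B,\bar F/B)\le C\delta^{(2-\beta)/4}+C_\delta k^{-\alpha}+o(1).
\]

By \eqref{liplambda}, the function $\mu(\Omega)F$ is $1$-Lipschitz on $\R^N$. So
$\gamma\bar F/B$ is of the form \eqref{model}, where $\gamma=\mu(\Omega)(n/N)^\alpha$.
We have $|\gamma-1|\le C_\delta/k+o(1)$, and
\[
W(\bar K/B,\gamma\bar F/B)\le\gamma\,W(\bar K/B,\bar F/B)+|\gamma-1|\,\E|\bar K|/B.
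\]
Recall \eqref{momK}, and let $n\to\infty$, $k\to\infty$, $\delta\to0$ in this order.
The distance $W$ from the law of $\bar K/B_n$ to $\Cl$ tends to zero, uniformly in
$K\in\K_n$. Since $\Cl$ is closed, the theorem is proved for $\alpha>1/2$.

\subsection{The Gaussian case}

Now let $\alpha\le1/2$. At $\alpha=1/2$ we cannot assume that $\var S_n\sim B_n^2$, so
we use the operator $\Theta$ in place of the variance inequality.

\begin{lemma}\label{split}
There are $\eta_n\to0$ such that, for every $K\in\K_n$, one can write
$\bar K/B_n=\xi+\zeta$ with
\begin{equation}\label{xizeta}
\E\xi=0,\qquad\E\xi^2\le1,\qquad\E|\xi|^3\le13,\qquad\E|\zeta|\le\eta,
\end{equation}
where $\eta=\eta_n$.
\end{lemma}

\begin{proof}
The function $S_n$ is piecewise strictly increasing, so its distribution function
$H_n$ is continuous and $G_n=\Phi^{-1}(H_n(S_n))$ is standard normal. Convergence in
law of $\bar S_n/B_n$ implies convergence of its quantiles. Hence
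$\bar S_n/B_n-G_n\to0$ in probability and, by \eqref{momS}, in $L^r$ for $1<r<r_0$.
Take the operator $\Theta$ of \eqref{theta} with $S=S_n$, and set $\xi=\Theta G_n$
and $\zeta=\Theta(\bar S_n/B_n-G_n)$. The claims follow from \eqref{theta}, since
$c_2=1$ and $c_3^3\,\E|G_n|^3<13$.
\end{proof}

Say that a distribution function $H$ has property $\mathcal P(s,\eps)$ if for all
$a\le b$ there is $u\in\R$ such that
\begin{equation}\label{P}
H(a)\le\Phi\Big(\frac{a-u}s\Big)+\eps,\qquad H(b)\ge\Phi\Big(\frac{b-u}s\Big)-\eps.
\end{equation}
The following lemma is proved in the appendix.

\begin{lemma}\label{product}
Let $\nu$ be a probability measure on a bounded separable metric space $(E,d)$.
Assume that for every $1$-Lipschitz $f:E\to\R$ one can write $\bar f=\xi+\zeta$ as
in \eqref{xizeta}. Let $K:E^k\to\R$ be $1$-Lipschitz in each variable, let $G$ be an
independent standard normal variable, and let $1\le\rho\le\tau$. Then, under
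$\nu^{\otimes k}$, the distribution function of $K+\tau G$ has property
\[
\mathcal P\big(\sqrt{\tau^2+k},\ \rho/\tau+Ck(\rho^{-3}+\eta)\big),
\]
where $C$ is an absolute constant.
\end{lemma}

We also need an elementary fact. Let $H$ and $\Psi$ be distribution functions, with
$\Psi$ continuous and strictly increasing, and suppose that
\begin{equation}\label{slope}
\Psi^{-1}(H(b))-\Psi^{-1}(H(a))\ge\frac{b-a}M\quad
\text{if }a<b,\ H(a)>0,\ H(b)<1.
\end{equation}
Then the nondecreasing map $\varphi(z)=\inf\{a:H(a)\ge\Psi(z)\}$, which carries $\Psi$
to $H$, is $M$-Lipschitz. Indeed $H(\varphi(z))\ge\Psi(z)$, so
$H(\varphi(z)+Mt)\ge\Psi(z+t)$ for $t>0$.

\subsection{End of the proof}

Let $\alpha\le1/2$, and suppose that $\bar K_n/B_n\to Y$ in law along a subsequence.
Fix $0<\delta<1$ and $k\ge\delta^{-4}$, and let $m=\lfloor n/k\rfloor$. By
Lemma~\ref{blocks}, and because $B_n/B_m\to\sqrt k$, the variables
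\[
Y_n=\frac{K_n(X^{[k]})-\E K_n}{\sqrt k\,B_m}
\]
also converge to $Y$. By Lemma~\ref{split}, we may apply Lemma~\ref{product} to
$E=[0,1]^m$ with the distance $|\cdot|_1/B_m$ and the law of one block. We take
$\tau=\delta\sqrt k$ and $\rho=\delta^2\sqrt k$. The distribution function of
$Y_n+\delta G$ then has property
\[
\mathcal P\big(\sqrt{1+\delta^2},\ \delta+C\delta^{-6}k^{-1/2}+Ck\eta_m\big).
\]
Let $a<b$ be continuity points of the distribution function $H$ of $Y$. Let
$n\to\infty$, $k\to\infty$ and $\delta\to0$, extracting each time a limit of $u$ in
$[-\infty,\infty]$. We obtain $H(a)\le\Phi(a-u)$ and $H(b)\ge\Phi(b-u)$. If $H(a)>0$
and $H(b)<1$, then $u$ is finite and \eqref{slope} holds with $\Psi=\Phi$ and $M=1$.
By right continuity, the restriction to continuity points can be dropped. Thus $Y$
has the law of $\varphi(Z)$ with $\varphi$ nondecreasing and $1$-Lipschitz. It is
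centred by \eqref{momK}. \qed

\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\begin{proof}[Proof of Lemma \ref{product}]
We argue by induction on $k$, in the manner of Lindeberg's replacement method. The
case $k=0$ is trivial. Note that if \eqref{P} can be satisfied for given $a,b,s$, it
can be satisfied for any larger $s$, by keeping $(a-u)/s$ fixed.

Let $H$ and $H_x$ be the distribution functions of $K+\tau G$ and of
$K(x,\cdot)+\tau G$. They are continuous and strictly increasing, and
\[
H=\int H_x\,d\nu(x),\qquad H_y(t)\le H_x(t+d(x,y)).
\]
By induction, each $H_x$ has property $\mathcal P(s,\eps)$ with $s^2=\tau^2+k-1$ and
$\eps=\rho/\tau+C(k-1)(\rho^{-3}+\eta)$. Fix $a\le b$. If $b-a\le\rho$, it suffices to
define $u$ by $\Phi((a-u)/s)=H(a)$. We therefore assume that $b-a>\rho$.

For $0<\pi<1$ the quantile $Q(x)=H_x^{-1}(\pi)$ is $1$-Lipschitz. Since $K$ is bounded,
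we can choose $\pi$ so that $\int Q\,d\nu=(a+b)/2$. Let $E'=\{a\le Q\le b\}$. By
\eqref{xizeta} and Markov's inequality,
\[
\nu(E\setminus E')\le13(4/\rho)^3+4\eta.
\]
If $E'$ is empty there is thus nothing to prove. Define $v_0<v_1=v_0+b-a$ by
$\Phi((a-v_0)/s)=\Phi((b-v_1)/s)=\pi$. For $y\in E'$, the first inequality of
\eqref{P} holds for $H_y$ with $u=v_0$. Let $v^+(y)$ be the largest $u\in[v_0,v_1]$ for
which it holds, and define the $1$-Lipschitz function
\[
v(x)=\inf_{y\in E'}\big(v^+(y)+d(x,y)\big),\qquad x\in E.
\]

We claim that for $x\in E'$ both inequalities of \eqref{P} hold for $H_x$ with
$u=v(x)$. The first holds because $v(x)\le v^+(x)$. It is enough to check the second
with $u=v^+(y)+d$, where $y\in E'$ and $d=d(x,y)$. If $u\ge v_1$, it follows from
$H_x(b)\ge\pi$. Otherwise $d<b-a$ and $v^+(y)<v_1$. Property $\mathcal P(s,\eps)$ for
$H_y$ and the pair $a,\,b-d$ then provides a number $u'$, and $u'\le v^+(y)$ by
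maximality. Hence
\[
H_x(b)\ge H_y(b-d)\ge\Phi\Big(\frac{b-d-u'}s\Big)-\eps\ge\Phi\Big(\frac{b-u}s\Big)-\eps,
\]
which proves the claim. Integrating over $x$, we get
\[
H(a)\le\E\,\Phi\Big(\frac{a-v}s\Big)+\eps',\qquad
H(b)\ge\E\,\Phi\Big(\frac{b-v}s\Big)-\eps',
\]
with $\eps'=\eps+\nu(E\setminus E')$. Write $v=\E v+\xi+\zeta$ as in \eqref{xizeta}.
Removing $\zeta$ changes these expectations by at most $\eta$. By Taylor's formula,
replacing $\xi$ by a centred normal variable of the same variance changes them by at
most an absolute constant times $\tau^{-3}$. They then become $\Phi((a-\E v)/s')$ and
$\Phi((b-\E v)/s')$, where $s'^2=s^2+\E\xi^2\le\tau^2+k$. The total added error is at
most $C(\rho^{-3}+\eta)$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shape}]
Let $Y$ be of the form \eqref{model}. Then $Y=\bar f(\zeta_1,\dots,\zeta_k)$, where
$\zeta_i=k^{-\alpha}Z_i$ and $f$ is $1$-Lipschitz. By \eqref{tail},
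$k\Prob(|\zeta_1|>s)\le Cs^{-\beta}$ for all $s>0$, and
$k\Prob(|\zeta_1|>s)\sim\omega c^\beta s^{-\beta}$ as $s\to\infty$, uniformly in $k$.

\medskip
(i) Let $s=t^{3/4}$, and let $\zeta_i'$ be the point of $[-s,s]$ nearest to $\zeta_i$.
Then $\var f(\zeta')\le Cs^{2-\beta}$ by the Efron--Stein inequality, and
$|\E f(\zeta)-\E f(\zeta')|\le Cs^{1-\beta}$. Outside an event of probability at most
$Cs^{-2\beta}$, the vectors $\zeta$ and $\zeta'$ differ in at most one coordinate, so that
$|f(\zeta)-f(\zeta')|\le\max_i|\zeta_i|$. For fixed $0<\eps<1/2$ and large $t$,
\[
\Prob(|Y|>t)\le k\Prob\big(|\zeta_1|>(1-2\eps)t\big)
+\frac{Cs^{2-\beta}}{\eps^2t^2}+Cs^{-2\beta}.
\]
The last two terms are $o(t^{-\beta})$. The resulting bound is uniform in $k$ and $f$,
and passes to weak limits. It is attained by $Y=Z$.

\medskip
(ii) The first assertion is the case $k=2$ of \eqref{model}. For the second we use the
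theorem of Bobkov and Houdr\'e \cite{BH}: if $\chi$ has independent two-sided
exponential coordinates, then $\E|g(\chi)-\med g(\chi)|\le C\,\E|\nabla g(\chi)|_2$ for
Lipschitz $g$, in every dimension.

The density $f_Z$ of $Z$ is positive and smooth. Its asymptotics at both ends
\cite[Section~2.5]{Zol} give
$\min(\Prob(Z\le z),\Prob(Z>z))\le C(1+|z|)f_Z(z)$. Hence the increasing map $\psi$
carrying the law of $\chi_1$ to that of $Z$ satisfies $\psi'\le C(1+|\psi|)$. For a
compactly supported Lipschitz function $g$ of $Z_1,\dots,Z_k$, we deduce
\begin{equation}\label{cheeger}
\E|g-\med g|\le C\,\E Dg,\qquad Dg=\Big(\sum_i(1+Z_i^2)(\partial_ig)^2\Big)^{1/2}.
\end{equation}
Let $R=k^{-\alpha}\big(\sum_i(1+Z_i^2)\big)^{1/2}$. The partial derivatives of $Y$ and
$R$ are bounded by $k^{-\alpha}$, so $DY\le R$ and $DR\le R$. As $2\alpha>1$, for $s\ge1$
we have
\[
\Prob(R>s)\le\E\min(1,R^2/s^2)\le s^{-2}+k\,\E\min(1,\zeta_1^2/s^2)\le Cs^{-\beta}.
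\]

Let $H$ be the distribution function of $Y$. Let $a<b$ be such that
$\pi=\min(H(a),1-H(b))>0$. Take $g=g_1(Y)g_2(R)$, where $g_1$ rises linearly from $0$
to $1$ on $[a,b]$, $g_2$ falls linearly from $1$ to $0$ on $[s,2s]$, and both are
continuous and locally constant elsewhere. Almost surely,
\[
Dg\le\frac{2s}{b-a}\one_{a<Y<b}+2\cdot\one_{R>s}.
\]
The function $g$ takes each of the values $0$ and $1$ with probability at least
$\pi-Cs^{-\beta}$. Hence \eqref{cheeger} gives
\[
\pi\le Cs\,\frac{H(b)-H(a)}{b-a}+Cs^{-\beta}.
\]
Choose $s$ to be a large constant times $\pi^{-\alpha}$, so that the last term is at most
$\pi/2$, and let $b\downarrow a$. We get $H'\ge C^{-1}\min(H,1-H)^{1+\alpha}$ almost
everywhere. The density of $Z^*$ is comparable to $(1+|z|)^{-\beta-1}$, so
$\Psi'\le C\min(\Psi,1-\Psi)^{1+\alpha}$. Consequently the nondecreasing function
$\Psi^{-1}\circ H$ has derivative at least $1/M$ almost everywhere on $\{0<H<1\}$, for
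some $M=M(\alpha)$. This implies \eqref{slope}, and proves the assertion for $Y$. By
the Arzel\`a--Ascoli theorem, the laws of centred nondecreasing $M$-Lipschitz images of
$Z^*$ form a compact set, so the assertion extends to all of $\Cl$.

\medskip
(iii) Both $Z$ and $-Z$ are in $\Cl$. Suppose that both are nondecreasing $1$-Lipschitz
images, in law, of some $Y\in\Cl$. Then each of $\Prob(Y<-t)$ and $\Prob(Y>t)$ is at
least $(1+o(1))\,\omega c^\beta t^{-\beta}$, which contradicts (i).
\end{proof}

\end{document}
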